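# From the Log-Likelihood Vector to KL Divergence via a Single Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Oyama et al. (2025a) showed that, for language models close to the data distribution, the squared distance between centered log-likelihood vectors approximates the Kullback-Leibler divergence. We prove this theorem, with the same error terms, by summing one pointwise expansion. The proof needs no exponential family, no cumulants, and no separate estimate of the mean log-likelihood ratio. A related argument gives non-asymptotic upper and lower bounds with optimal constants.

## 1 Introduction

A language model can be represented by its log-likelihoods on a fixed collection of texts. Oyama et al. (2025a) used this representation to draw a map of 1,018 models. Their main theorem gives the distances on the map a meaning: twice the Kullback-Leibler (KL) divergence between two models is approximately the variance of their log-likelihood ratio under a third distribution, the one that generates the texts.

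We give a direct proof. The difference of two probability distributions sums to zero, and so does any constant multiple of it. We choose the constant so that this multiple equals, up to third order, twice the summand of the KL divergence minus the summand of the variance. One summation then gives the theorem.

Earlier proofs take more steps (see Appendix A). Oyama et al. (2025a) place the models in an exponential family and expand its log-normalizer. The shortest argument we know, given by Yu et al. (2026), expands the exponential function directly, as we do. It first obtains a second moment and then converts it to a variance, and it treats the case where the texts come from the first of the two models. Our choice of constant gives the variance under the third distribution at once.

Section 2 states the theorem, Section 3 proves it, and Section 4 compares the proof with earlier ones. Two extensions, neither needed for the main proof, are proved in Appendices B and C.

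## 2 Model Coordinates and the Main Theorem

Sections 2.1 and 2.2 recall the setting of Oyama et al. (2025a), and Section 2.3 states the results.

### 2.1 Models and their coordinates

Let $\mathcal X$ be a finite set of texts. Let $p_0,p_1,\dots,p_K$ be positive probability distributions on $\mathcal X$, and write $\ell_k=\log p_k$. The texts $x_1,\dots,x_N$ are drawn independently from $p_0$. For $i=1,\dots,K$, define $\boldsymbol\xi_i,\boldsymbol q_i\in\mathbb R^N$ by

$$
\xi_{is}=\ell_i(x_s)-\frac1N\sum_{t=1}^N\ell_i(x_t),
\qquad
\boldsymbol q_i=\boldsymbol\xi_i-\frac1K\sum_{k=1}^K\boldsymbol\xi_k .
$$

The vector $\boldsymbol q_i$ gives the coordinates of model $p_i$.

### 2.2 Closeness to the data distribution

Oyama et al. (2025a) assume that $\ell_k-\ell_0=\lambda b_k$, where $b_k$ has constant order and $\lambda\to0$. Rescaling $\lambda$ by a constant, we may take $|b_k|\le1$, so that

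$$
|\ell_k(x)-\ell_0(x)|\le\lambda\le1
\qquad(x\in\mathcal X,\ k=1,\dots,K). \tag{1}
$$

They also express the assumption as $\ell_k-\ell_0=O_p(\lambda)$. For a fixed $p_0$ this is equivalent to a uniform $O(\lambda)$ bound, because every text has probability at least $\min_x p_0(x)>0$.

We allow $\mathcal X$ and all the distributions to vary with $\lambda$. In Sections 3.1 and 3.2, the implied constants are absolute. In particular, they do not depend on $x$ or on the size of $\mathcal X$. Appendix C treats unbounded $b_k$.

### 2.3 Kullback-Leibler divergence

Write $\mathrm{KL}(p_i,p_j)=\sum_x p_i(x)\{\ell_i(x)-\ell_j(x)\}$. The main theorem of Oyama et al. (2025a, Appendices D.4 and D.5) says that, under (1),

$$
2\,\mathrm{KL}(p_i,p_j)=\mathrm{Var}_{p_0}(\ell_i-\ell_j)+O(\lambda^3), \tag{2}
$$

$$
2\,\mathrm{KL}(p_i,p_j)=\frac{\|\boldsymbol q_i-\boldsymbol q_j\|^2}{N}+O_p\bigl(\lambda^3+\lambda^2N^{-1/2}\bigr). \tag{3}
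$$

Their Appendix D.7 adds that both formulas remain true when the data distribution $p_0$ is replaced by

$$
p_*(x)=\frac{p_0(x)}{Z}\exp\Bigl(\sum_{k=1}^K\theta_k b_k(x)\Bigr),
\qquad \|\boldsymbol\theta\|_1=O(\lambda), \tag{4}
$$

where $Z$ is the normalizing constant. Section 3 proves all three statements.

Formula (2) also has a non-asymptotic form that does not assume (1). If $\alpha p_0\le p_i,p_j\le\beta p_0$ on $\mathcal X$, where $0<\alpha<1<\beta$, then

$$
\alpha\,\mathrm{Var}_{p_0}(\ell_i-\ell_j)\;\le\;2\,\mathrm{KL}(p_i,p_j)\;\le\;\beta\,\mathrm{Var}_{p_0}(\ell_i-\ell_j), \tag{5}
$$

and neither constant can be improved. Under (1), the variance is therefore within a factor $e^{\pm\lambda}$ of $2\,\mathrm{KL}(p_i,p_j)$, however small the divergence is. Appendix B contains the proof.

## 3 Proof of the Main Theorem

Fix $i$ and $j$, and put

$$
h=\ell_i-\ell_j,\qquad c=\mathbb E_{p_0}(h).
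$$

By (1), we have $|h|\le2\lambda$, $|c|\le2\lambda$ and $p_i=p_0\{1+O(\lambda)\}$.

### 3.1 From the KL divergence to the variance

Since $p_j=p_ie^{-h}$, at every text we have

$$
\begin{aligned}
(2+c)(p_i-p_j)
&=p_i\,(2+c)\{h-h^2/2+O(\lambda^3)\}\\
&=2p_ih-p_i\{h(h-c)+O(\lambda^3)\}\\
&=2p_ih-p_0\{h(h-c)+O(\lambda^3)\}.
\end{aligned} \tag{6}
$$

Summing over $\mathcal X$ gives

$$
0=2\,\mathrm{KL}(p_i,p_j)-\mathrm{Var}_{p_0}(h)+O(\lambda^3),
$$

which is (2). ∎

### 3.2 From the variance to the coordinates

Let a bar denote the average over $x_1,\dots,x_N$. The vector $\boldsymbol q_i-\boldsymbol q_j$ has components $h(x_s)-\bar h$, so

$$
\|\boldsymbol q_i-\boldsymbol q_j\|^2/N=\overline{h^2}-(\bar h)^2 .
$$

Since $|h|\le2\lambda$, Chebyshev's inequality gives

$$
\overline{h^2}=\mathbb E_{p_0}(h^2)+O_p(\lambda^2N^{-1/2}),
\qquad
\bar h=c+O_p(\lambda N^{-1/2}).
$$

As $c=O(\lambda)$, it follows that $\overline{h^2}-(\bar h)^2=\mathrm{Var}_{p_0}(h)+O_p(\lambda^2N^{-1/2})$. Together with (2), this proves (3). ∎

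### 3.3 Changing the data distribution

The exponent in (4) is at most $\|\boldsymbol\theta\|_1$ in absolute value, and hence so is $\log Z$. Therefore

$$
|\ell_k-\log p_*|\le\lambda+2\|\boldsymbol\theta\|_1=O(\lambda).
$$

For small $\lambda$, this is (1) with $p_*$ in place of $p_0$ and a constant multiple of $\lambda$ in place of $\lambda$. Thus (2) and (3) hold for $p_*$. ∎

## 4 Comparison with Earlier Proofs

The simplification comes from the multiplier $2+c$. Subtracting $2(p_i-p_j)$ from $2p_ih$ removes the linear term and leaves $p_ih^2$ to leading order, which is classical. Subtracting a further $c(p_i-p_j)$ changes $h^2$ into $h(h-c)$, whose mean under $p_0$ is exactly the required variance. Because the centering happens before the summation, the trivial bound $|c|\le2\lambda$ is all we need to know about the mean.

Table 1 lists the steps of each route to (2). The passage from (2) to (3) is the usual sampling argument and is common to all routes.

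| Argument | Variance under | Steps needed to reach (2) |
|---|---|---|
| Oyama et al. (2025a), Appendix D | $p_0$ | Build a $K$-parameter exponential family; compute the gradient and Hessian of its log-normalizer; express KL through the log-normalizer; expand; move the Hessian to the base point; identify the quadratic form with a variance |
| Dehaene (2019), Proposition 1 | $p_i$ | Build a one-parameter exponential family; expand in cumulants; bound the third cumulant; [compare the variances under $p_i$ and $p_0$] |
| Yu et al. (2026), Proposition D.1 | $p_i$ | Expand pointwise and sum; deduce that the mean is $O(\lambda^2)$; replace the second moment by the variance; [compare the variances under $p_i$ and $p_0$] |
| Section 3.1 | $p_0$ | Expand pointwise, using $p_i=p_0\{1+O(\lambda)\}$, and sum |

*Table 1: Routes to (2). Bracketed steps must be added to the cited result to obtain (2).*

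## 5 Conclusion

We derived the variance formula for the KL divergence by expanding $(2+c)(p_i-p_j)$ and summing over texts. The formula for model coordinates and its stability under a change of data distribution each follow in a few lines, with the original error terms.

## Limitations

- The ingredients are classical. Our contribution to the main proof is the choice of multiplier. The saving is large compared with the original proof, but it amounts to a few lines compared with the argument of Yu et al. (2026) extended to a third distribution.
- The comparison covers the proofs known to us. For Shimodaira (1993) and Shimodaira and Cao (1998), we rely on the description in Oyama et al. (2025a).
- As in the original theorem, the models must be close to the data distribution. We do not test this for real language models.
- We do not treat the token-level estimator in Appendices E and F of Oyama et al. (2025a), which is a separate result with additional assumptions.

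## A Related Work

We group earlier work into four topics: model maps, local expansions, zero-sum corrections, and non-asymptotic bounds.

**Model maps.** Maps of statistical models go back to Shimodaira (1993) and Shimodaira and Cao (1998). According to Oyama et al. (2025a), these works assess the approximation only briefly. Formula (3) has since been used to select texts (Oyama et al., 2025b) and to compare checkpoints and layers (Kishino et al., 2025). It has also been extended to prompt-response distributions (Oyama et al., 2026).

**Local expansions.** The locally quadratic behavior of the KL divergence is classical (Kullback, 1959). For $p_0=p_i$, formula (2) comes from the cumulant expansion of $\log\mathbb E_{p_i}(e^{-h})=0$. In physics this is the relation between dissipated work and its variance (see Jarzynski, 1997). Dehaene (2019, Proposition 1) gives a version with a third-cumulant remainder. Yu et al. (2026, Appendix E.6) expand the exponential inside the expectation, and their argument is the closest to Section 3.1.

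**Zero-sum corrections.** Adding a multiple of $p_j-p_i$ to the summand of the KL divergence is a standard device. Schulman (2020) uses it as a control variate, estimating the divergence by averaging $h+a(e^{-h}-1)$ under $p_i$ with $a=1$. Amini et al. (2025) study the choice of $a$ that minimizes the variance of this estimator. Our proof corresponds to $a=1+c/2$, chosen so that the quadratic term is centered under $p_0$.

**Non-asymptotic bounds.** Barron and Sheu (1991, Lemma 1) bound the KL divergence on both sides by second moments of $h$ under $p_i$. Their factors are exponential in a supremum norm, and their upper bound allows a constant shift of $h$. This is the closest predecessor of (5) known to us, and our lower bound uses essentially their argument. Our upper bound completes a square, as in the derivation of the gradient inequality of Polyak (1963) from strong convexity. Sason and Verdú (2016) study the pointwise comparison of divergences systematically.

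## B Sharp Bounds for the KL Divergence

This appendix proves (5) and shows that its constants are optimal. We keep the notation $h$ and $c$, and put $d=p_i-p_j$.

### B.1 Proof of the bounds

Fix a text. Apply Taylor's theorem with the Lagrange remainder to $e^t$ from $\ell_i$ to $\ell_j$, and to $t\log t$ from $p_i$ to $p_j$. This gives numbers $u$ and $v$ between $p_i$ and $p_j$ such that

$$
p_j=p_i-p_ih+\frac{uh^2}{2},
\qquad
p_j\ell_j=p_i\ell_i-(1+\ell_i)d+\frac{d^2}{2v}.
$$

After rearrangement,

$$
2(p_ih-d)=uh^2=2dh-d^2/v. \tag{7}
$$

Now sum (7) over $\mathcal X$, using $\sum_x d=0$. Since $u\ge\alpha p_0$, the first equality gives

$$
2\,\mathrm{KL}(p_i,p_j)=\sum_x uh^2\ge\alpha\,\mathbb E_{p_0}(h^2)\ge\alpha\,\mathrm{Var}_{p_0}(h).
$$

For the upper bound, we use $\sum_x d=0$ again to center $h$. Since $2dz-d^2/v\le vz^2$ for all real $z$, and $v\le\beta p_0$,

$$
2\,\mathrm{KL}(p_i,p_j)=\sum_x\Bigl\{2d(h-c)-\frac{d^2}{v}\Bigr\}\le\sum_x v(h-c)^2\le\beta\,\mathrm{Var}_{p_0}(h).
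$$

This proves (5). ∎

### B.2 Optimality of the constants

Fix $\gamma\in(\alpha,\beta)$ and consider three texts with

$$
\begin{aligned}
p_0&=(\varepsilon,\ \varepsilon,\ 1-2\varepsilon),\\
p_i&=(\gamma\varepsilon(1+t),\ \gamma\varepsilon(1-t),\ 1-2\gamma\varepsilon),\\
p_j&=(\gamma\varepsilon(1-t),\ \gamma\varepsilon(1+t),\ 1-2\gamma\varepsilon).
\end{aligned}
$$

The hypothesis of (5) holds for all sufficiently small $\varepsilon,t>0$. With $L=\log\frac{1+t}{1-t}$, we have $h=(L,-L,0)$. Hence $\mathrm{Var}_{p_0}(h)=2\varepsilon L^2$ and $2\,\mathrm{KL}(p_i,p_j)=4\gamma\varepsilon tL$, so

$$
\frac{2\,\mathrm{KL}(p_i,p_j)}{\mathrm{Var}_{p_0}(h)}=\frac{2\gamma t}{L}=\gamma\{1+O(t^2)\}.
$$

Letting $t\to0$, and then letting $\gamma$ approach $\alpha$ or $\beta$, shows that both constants are optimal.

The same example shows that the order of the remainder in (2) is optimal. With $\varepsilon=1/4$, $\gamma=1+\lambda/4$ and $t=\lambda/4$, condition (1) holds for small $\lambda$, and the remainder is $\lambda^3/32+O(\lambda^4)$.

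## C Unbounded Log-Likelihood Ratios

This appendix shows that the proof in Section 3 also works without a uniform bound on $b_k$. Let $\mathcal X$ be finite or countable. Replace (1) by the assumption that $\ell_k-\ell_0=\lambda b_k$ and that some function $B\ge1$ satisfies

$$
|b_k|\le B\quad(k=1,\dots,K),\qquad \mathbb E_{p_0}(e^{\rho B})\le M, \tag{8}
$$

where $\rho,M>0$ are fixed. Implied constants may now depend on $\rho$ and $M$, and we take $\lambda\le\min(1,\rho/2)$.

### C.1 The theorem under a moment condition

Taylor's theorem gives $p_i-p_j=p_i(h-h^2/2)+wh^3/6$ for some $w$ between $p_i$ and $p_j$. The exact form of (6) is therefore

$$
(2+c)(p_i-p_j)=2p_ih-p_0h(h-c)+R,
$$

where

$$
R=(p_0-p_i)h(h-c)-\frac{c\,p_ih^2}{2}+\frac{(2+c)wh^3}{6}.
$$

By (8),

$$
|h|\le2\lambda B,\qquad c=O(\lambda),\qquad p_i,w\le p_0e^{\lambda B},\qquad |p_i-p_0|\le\lambda Be^{\lambda B}p_0 .
$$

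Thus $R=O(\lambda^3B^3e^{\lambda B})\,p_0=O(\lambda^3e^{\rho B})\,p_0$. Every term of the identity is absolutely summable, and summing gives (2).

The Chebyshev bounds in Section 3.2 use only $\mathbb E_{p_0}(h^4)=O(\lambda^4)$, which follows from (8). Hence (3) holds as well.

For the distribution (4), put $\tau=\|\boldsymbol\theta\|_1=O(\lambda)$. For small $\lambda$, we have $|Z-1|\le\mathbb E_{p_0}(\tau Be^{\tau B})=O(\lambda)$, so $|\log p_*-\ell_0|\le C\lambda B$ for some constant $C$. Once $C\lambda\le\rho/2$,

$$
|\ell_k-\log p_*|\le(1+C)\lambda B,
\qquad
\mathbb E_{p_*}(e^{\rho B/2})\le M .
$$

This is (8) for $p_*$, with $(1+C)\lambda$ and $\rho/2$ in place of $\lambda$ and $\rho$. Therefore (2) and (3) hold for $p_*$. ∎

### C.2 The need for a tail condition

When $p_0$ varies with $\lambda$, the condition $\ell_k-\ell_0=O_p(\lambda)$ alone does not imply (2). Take $p_0=p_i=(1-\lambda,\lambda)$ and $p_j=(1-2\lambda,2\lambda)$. The condition holds as $\lambda\to0$, but

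$$
2\,\mathrm{KL}(p_i,p_j)=2(1-\log2)\lambda+O(\lambda^2),
\qquad
\mathrm{Var}_{p_0}(h)=(\log2)^2\lambda+O(\lambda^2).
$$

The two quantities differ at order $\lambda$. Any proof of (2) therefore needs some control of rare texts, such as (1) or (8).
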